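# Pile-ups of constant-spacing platoons on arbitrarily gentle hills

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical vehicles with viscous friction which keep a constant spacing by linear control based on relative measurements. The slope of the road depends on position, and we show that this feedback brings the two travelling waves of the platoon into resonance. Take any nearest-neighbor controller with one integrator and otherwise stable poles, for which all nonzero spatial frequencies are stable. Take any nonconstant analytic periodic road profile, scaled to a small slope of order $\varepsilon$ and to a wavelength which is a large fixed multiple of $1/\varepsilon$. If the platoon has at least $C\varepsilon^{-2}$ vehicles, then suitable initial errors below any prescribed bound make almost all of them gather in clusters with almost zero spacing. The constants depend on that bound and on the tightness of the clusters. The exponent 2 is sharp. Except at a discrete set of speeds, a specially chosen gentle road also piles up a long platoon which starts with no errors. In contrast, a time-headway controller avoids collisions on gentle roads for every platoon length.

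## 1. Introduction

Platooning is meant to let vehicles drive close together without loss of safety. The tightest policy is constant spacing, and its simplest implementation uses only on-board measurements of the neighbors. A basic question is how long such a platoon can be.

Predecessor following amplifies errors exponentially along the platoon [5]. Bidirectional control behaves much better when the coupling is symmetric in position and asymmetric in velocity [2, 3, 4]. Herman, Martinec and Veerman [1] carried this design over to vehicles with friction by adding an integrator to the controller. They described the transient by two travelling waves and suggested that the approach extends to other agents with two integrators in the open loop.

The integrator also cancels a constant slope of the road. One therefore expects a slowly varying slope to be harmless, and linear analysis agrees (Remark 3). The known impossibility theorems [5, 6, 7] do not settle the matter, because their disturbances are external signals assigned to individual vehicles. A road is a single fixed function of position.

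In this paper we show that the expectation is false. The vehicles are identical, and their friction and controllers are linear. The controller has one integrator and satisfies Assumption 1 below, which for nearest neighbors is the circular stability test of [1]. We prove the following.

- Every nonconstant analytic periodic profile, made sufficiently gentle and long, piles up a long platoon from suitable small initial errors. This holds at every cruising speed. Independent random initial errors, whose law has a neighborhood of zero in its support, cause a collision with probability tending to one (Theorem 8).
- Except at a discrete set of speeds, a road made of two sinusoids and a tiny constant slope causes a pile-up from zero initial errors (Theorem 9).
- For slopes of order $\varepsilon$, the best collision-free length in this class of controllers is of order $\varepsilon^{-2}$ (Theorems 8 and 10). A time-headway controller has no such limit (Theorem 11).

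The results are asymptotic, and we do not estimate the constants for road vehicles.

## 2. Model of the vehicles and the road

The vehicles are indexed by $0,\dots,N$. The leader moves as $x_0=Vt$ with $V>0$. The others obey

$$\ddot x_i=-av_i+u_i+G(x_i),\qquad G(x)=\varepsilon g(\kappa x),\tag{1}$$

where $v_i=\dot x_i$, $a>0$ is the friction and $G$ is the force due to the slope. The function $g$ and its derivative are bounded, and $\varepsilon,\kappa\in(0,1]$.

Let $d>0$ be the desired distance. Put $z_i=x_i-Vt+id$, so that $e_i=z_{i-1}-z_i$ is the spacing error. The controller has range $R$ and is given by

$$u_i=\sum_{0<|j|\le R}\frac{p_j(s)}{s\,q(s)}\,(z_{i+j}-z_i),\qquad \deg p_j\le\deg q+2.\tag{2}$$

The polynomials are real, and $q$ is monic and Hurwitz. This includes PID control and actuator lags. We fix an observable realization with characteristic polynomial $sq(s)$ and state $\xi_i$, driven by spacing errors and their derivatives. It has a unique equilibrium $\xi^V$ with zero input and output $aV$.

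The *error* of vehicle $i$ is $(e_i,\,v_i-V,\,\xi_i-\xi^V)$, measured in the maximum norm. The vehicles within distance $R$ of either end may use any fixed local linear controllers for which the formation is an equilibrium. We call the finite platoon the *path system*. The *infinite system* is (1)–(2) for all $i\in\mathbb Z$.

**Definition 1 (Pile-up).** Let $0<\eta<1$. A set $I$ of consecutive vehicles is *$\eta$-piled up* if all but at most $\eta|I|$ of them split into blocks of consecutive vehicles with the following property. Each block has $M\ge2$ vehicles, and their positions lie in an interval of length at most $\eta(M-1)d$.

Every such block contains a pair with $x_{i-1}-x_i\le\eta d$. Vehicles longer than $\eta d$ have therefore collided. The model has no contact forces, and its solutions are continued past collisions.

## 3. Relation to previous works

The controller of [1] is (2) with $R=1$, $q=1$ and

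$$p_{-1}=g_x(1-\rho_x)+g_v(1-\rho_v)s,\qquad p_1=g_x\rho_x+g_v\rho_vs.$$

We take from [1, 2] the description of a platoon by two signal velocities. The works [1, 3] pass from the circular system to the path system by conjectures. We do not need them, since the pile-up forms before the boundaries can influence most vehicles.

Farnam and Sarlette [7] also argue in the middle of the chain. They prove that spacing errors are unbounded in $N$ for frictionless vehicles under general homogeneous discrete-time controllers, including nonlinear ones. Their disturbance is a force proportional to the vehicle index. Our controllers are more restricted, but our disturbance is a fixed road and our conclusion concerns almost every vehicle.

Hills and speed limits motivate [8, 9]. These papers observe that constant spacing conflicts with tracking a speed profile prescribed in space. Here no profile is prescribed and no actuator saturates.

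Several tools come from other fields. The averaging of resonant waves is that of nonlinear geometric optics [10, 11]. For a sinusoidal road our averaged system is a two-population Kuramoto model, and we use its Möbius solutions [12]. The use of analyticity to obtain finitely many clusters is familiar from aggregation equations [13]. The factorized controller of Section 6 follows the idea of serial consensus [14]. What we need of these tools is proved below.

### 3.1. Assumption on the controller

Let $\imath=\sqrt{-1}$. On a flat road, the modes $z_i=e^{st+\imath\phi i}$ are given by the roots of

$$\chi(s,\phi)=q(s)s^2(s+a)+\sum_jp_j(s)(1-e^{\imath j\phi}).$$

Define

$$b_0=\frac1{2q(0)}\sum_jj^2p_j(0),\qquad b_1=-\frac1{q(0)}\sum_jj\,p_j'(0).$$

**Assumption 1.** The polynomial $\chi(\cdot,\phi)$ is Hurwitz for every real $\phi\notin2\pi\mathbb Z$, and $b_0>0$.

As in [1, Lem. 3], the first condition forces

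$$\sum_jj\,p_j(0)=0.\tag{3}$$

Otherwise, as $\phi\downarrow0$, two roots are asymptotic to the solutions of $aq(0)s^2=\imath\phi\sum_j jp_j(0)$, and one of them is unstable.

*For nearest neighbors, $b_0>0$ follows from the first condition.* Indeed, (3) gives $p_{-1}(0)=p_1(0)$. Hence $4q(0)b_0=\chi(0,\pi)$, which is positive because $\chi(\cdot,\pi)$ is real, monic and Hurwitz. In particular, every tuning allowed by [1, Thm. 4] satisfies Assumption 1.

## 4. Analysis of the infinite system

Assumption 1 is in force in Sections 4 and 5. The letter $C$ denotes constants which may change from line to line.

### 4.1. Signal properties

The signal velocities $c_-<0<c_+$ are the roots of $ac^2-b_1c-b_0=0$. A force excites the two waves with the weights

$$\mu_\pm=\frac{|c_\pm|}{a(c_+-c_-)}>0.$$

Let $h(\phi,t)$ be the response of position to a force impulse at spatial frequency $\phi$. Its Laplace transform is $sq(s)/\chi(s,\phi)$. Put $h_0(\phi,t)=\sum_\pm\mu_\pm e^{-\imath c_\pm\phi t}$.

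**Lemma 2.** *For small $\phi$, the polynomial $\chi$ has two roots $\nu_\pm(\phi)=-\imath c_\pm\phi+O(\phi^2)$. There are $C,\gamma>0$ such that for all real $\phi$ and all $t\ge0$,*

$$|h|\le C,\qquad |h-h_0|\le C\big(|\phi|+\phi^2t+e^{-\gamma t}\big).\tag{4}$$

*Proof.* By (3), the function

$$\phi^{-2}\chi(-\imath c\phi,\phi)=-q(0)(ac^2-b_1c-b_0)+O(\phi)$$

is analytic in $(c,\phi)$. The roots $c_\pm$ are simple, so the implicit function theorem gives $\nu_\pm$. The residue of $sq/\chi$ at $\nu_\pm$ is

$$\frac{c_\pm}{2ac_\pm-b_1}+O(\phi)=\mu_\pm+O(\phi).$$

The remaining roots are close to those of $(s+a)q(s)$, so a fixed contour in the open left half-plane encloses them. Thus, for $0<|\phi|\le\phi_0$,

$$h=\sum_\pm(\mu_\pm+O(\phi))e^{\nu_\pm t}+O(e^{-\gamma t}).\tag{5}$$

Since $\operatorname{Re}\nu_\pm\le0$, this gives (4) in that range. The case $\phi=0$ follows by continuity.

For $\phi_0\le|\phi|\le\pi$, all roots lie in a compact subset of the open left half-plane. So $h$ is bounded there, and by periodicity it is bounded for all $\phi$. The second bound in (4) is then immediate for $|\phi|\ge\phi_0$. ∎

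**Remark 3.** Let $g=\sin$ and $V\ne c_+d$. Linear disturbance analysis replaces $G(x_i)$ by the external signal $G(Vt-id)$. This signal has frequency $\kappa V$ and $\phi=-\kappa d$. For small $\kappa$ we have $|\imath\kappa V-\nu_\pm|\ge\kappa/C$. By (5), the forced response satisfies $|z_i|\le C\varepsilon/\kappa$ and $|e_i|\le C\varepsilon$ for all $i$ and $t$. This approximation therefore predicts small errors forever.

### 4.2. Reduction to two waves

Assume in the rest of Section 4 that $V\ne c_+d$. The numbers

$$k_+=\frac{V-c_-d}{c_+-c_-},\qquad k_-=d-k_+,\qquad\Omega_\pm=V-c_\pm d$$

are then nonzero, and $k_+c_++k_-c_-=V$. Write $k=(k_+,k_-)$ and $\tau=\kappa t$. We use functions of $\vartheta=(\vartheta_+,\vartheta_-)$ on the torus $\mathbb T^2$, and we assign to vehicle $i$ the point $\vartheta=-i\kappa k$. Define

$$\theta_\pm=\vartheta_\pm+k_\pm c_\pm\tau,\qquad X=\theta_++\theta_-,\qquad D_\pm=\partial_\tau-c_\pm\,k\cdot\nabla_\vartheta .$$

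At vehicle $i$ we have $X=\kappa(Vt-id)$. Moreover,

$$D_\pm\theta_\pm=0,\qquad D_\pm\theta_\mp=D_\pm X=\Omega_\pm.\tag{6}$$

So the phase of the road is the sum of the phases of two free waves. This is the resonance.

We write the force as $\varepsilon\Gamma(\tau,\vartheta,\kappa z)$, abbreviated to $\varepsilon\Gamma(\kappa z)$. We assume that $\Gamma(f)$ is smooth, real for real $f$, and holomorphic in a strip $|\operatorname{Im}f|<r_0$. We also assume that it and each of its $\vartheta$-derivatives are bounded there. For an analytic $2\pi$-periodic $g$ we take $\Gamma(f)=g(X+f)$.

Replace the shift $i\mapsto i+j$ in (1)–(2) by the translation $\vartheta\mapsto\vartheta-j\kappa k$. This gives an ordinary differential equation for functions on $\mathbb T^2$. Smooth initial data give a global smooth solution, because the force is bounded and each further derivative satisfies a linear equation. Evaluating this solution at the points of the vehicles gives a solution of the infinite system. For periodic $g$ we may use the points $\vartheta^0-i\kappa k$ with any $\vartheta^0\in\mathbb R^2$.

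Put $\zeta=\kappa z$, so that $\kappa x_i=X+\zeta$. Let $\zeta^0$ be the flat-road solution with the same initial state. We use the norm $\|F\|=\sum_{m\in\mathbb Z^2}|\hat F(m)|$. It is submultiplicative and satisfies $\sup|F|\le\|F\|\le C\|F\|_{C^2}$.

**Lemma 4.** *Let $f_\pm$ be smooth real functions on $[0,\tau_1]\times\mathbb T^2$, let $f=f_++f_-$, and suppose that*

$$D_\pm f_\pm=\varepsilon\mu_\pm\Gamma(f)+\mathcal R_\pm.\tag{7}$$

*Let $f_\pm^0$ solve $D_\pm f^0_\pm=0$ with the same initial values as $f_\pm$, and put*

$$\Delta=\sup_\tau\|\zeta^0-f_+^0-f_-^0\|+\int_0^{\tau_1}(\|\mathcal R_+\|+\|\mathcal R_-\|)\,d\tau+\kappa(1+\tau_1).$$

*If $\Delta\le1/C$, then $\sup_\tau\|\zeta-f\|\le C\Delta$. For a given vehicle, controller, $k$ and $\Gamma$, the constant $C$ depends only on upper bounds for $\varepsilon\tau_1$ and $\sup_\tau\|f\|_{C^4}$.*

*Proof.* The mode $e^{\imath m\cdot\vartheta}$ has spatial frequency $\phi_m=-\kappa\,m\cdot k$. Variation of constants gives

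$$\hat\zeta(\tau,m)=\hat\zeta^0(\tau,m)+\varepsilon\int_0^\tau h\Big(\phi_m,\frac{\tau-\tau'}\kappa\Big)\widehat{\Gamma(\zeta)}(\tau',m)\,d\tau'.$$

By (7), $f$ satisfies the same formula with $f_+^0+f_-^0$, $h_0$ and $\Gamma(f)$, up to a term of norm at most $\int(\|\mathcal R_+\|+\|\mathcal R_-\|)$.

The $C^4$ bound gives $\sum_m(1+|m|^2)|\widehat{\Gamma(f)}(m)|\le C$. By (4), replacing $h_0$ by $h$ therefore costs at most $C\kappa(1+\tau_1)$. Hence

$$\|\zeta-f\|(\tau)\le C\Delta+C\varepsilon\int_0^\tau\|\Gamma(\zeta)-\Gamma(f)\|\,d\tau'.$$

Cauchy's estimates give $\|(\partial_f^n\Gamma)(f)\|_{C^2}\le C(n+2)!\,(2/r_0)^n$. Summing the Taylor series, we get $\|\Gamma(\zeta)-\Gamma(f)\|\le C\|\zeta-f\|$ as long as $\|\zeta-f\|\le r_0/4$. Gronwall's inequality and continuity in $\tau$ finish the proof. ∎

### 4.3. Interaction of the waves

Let $g=-H'$, where the elevation profile $H$ is nonconstant, real analytic and $2\pi$-periodic. We normalize $H$ to have zero mean. Angle brackets denote means over angles.

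By (6), each wave sees the phase of the other rotate. Averaging over this rotation gives, in the slow time $S=\varepsilon\tau$,

$$\partial_S\Phi_\pm(S,\theta)=\mu_\pm\big\langle g\big(\Phi_\pm(S,\theta)+\Phi_\mp(S,\cdot)\big)\big\rangle .\tag{8}$$

Choose $n\ge1$ with $\hat g(n)\ne0$ and start from

$$\Phi_+(0,\theta)=\theta+\delta_1\sin n\theta,\qquad\Phi_-(0,\theta)=\theta,\qquad0<n\delta_1<1.\tag{9}$$

The solution is global and smooth, and $\Phi_\pm-\theta$ is $2\pi$-periodic. The derivative $\partial_\theta\Phi_\pm$ solves a homogeneous scalar linear equation, so it stays positive.

A *staircase* is a nondecreasing step function $\Psi$ with $\Psi(\theta+2\pi)=\Psi(\theta)+2\pi$ and finitely many jumps per period.

**Lemma 5.** *For every sufficiently small $\delta_1>0$ there are times $S_j\to\infty$ at which $\Phi_\pm(S_j,\cdot)$, shifted by multiples of $2\pi$, converge pointwise to staircases $\Psi_\pm$. The convergence is uniform at any positive distance from the jumps.*

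*Proof.* Let $E(S)=\langle H(\Phi_++\Phi_-)\rangle$, with the mean taken over both angles. This is the mean elevation of the vehicles. By (8),

$$E'=-\sum_\pm\mu_\pm^{-1}\big\langle(\partial_S\Phi_\pm)^2\big\rangle\le0 .$$

We have $E(0)=0$. The $n$th Fourier coefficient of $\partial_S\Phi_-(0,\cdot)$ is

$$\mu_-\hat g(n)\big\langle e^{\imath n(\theta+\delta_1\sin n\theta)}\big\rangle=\mu_-\hat g(n)\big(-n\delta_1/2+O(\delta_1^2)\big)\ne0.$$

Hence $E$ decreases to a finite limit $E_\infty<0$.

Choose $S_j\to\infty$ with $E'(S_j)\to0$. By Helly's selection theorem, we may assume that the shifted profiles converge pointwise to nondecreasing functions $\Psi_\pm$. Put $H_\pm(x)=\langle H(x+\Psi_\mp)\rangle$. Dominated convergence gives

$$H_\pm'(\Psi_\pm(\theta))=0\ \text{ for almost every }\theta,\qquad\langle H_\pm(\Psi_\pm)\rangle=E_\infty<0.$$

The functions $H_\pm$ are analytic and periodic, have zero mean, and are not identically zero. So they have finitely many critical points per period. Almost all values of the monotone functions $\Psi_\pm$ lie in these discrete sets, which makes them staircases. Uniform convergence away from the jumps follows from monotonicity. ∎

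## 5. Pile-ups in the path system

### 5.1. From the waves to the vehicles

First we bound the influence of the boundaries.

**Lemma 6.** *Consider two solutions on the same road, each of a path system or of the infinite system, with initial errors at most 1. Let $\mathcal W$ be a set of consecutive vehicles which use (2) in both. Suppose that the initial values of $(x_i,e_i,v_i,\xi_i)$ differ by at most $\Delta\le1$ on $\mathcal W$. Then at any time $t\ge1$, the two positions of each vehicle at distance at least $C_0t$ from the complement of $\mathcal W$ differ by at most*

$$\Delta e^{C_0t}+C_0e^{-t}.$$

*The constant $C_0$ does not depend on $N$, $\mathcal W$, $\varepsilon$ or $\kappa$.*

*Proof.* The errors obey a linear system of finite range with bounded coefficients and bounded input. So they are at most $Ce^{Ct}$. The differences of the states on $\mathcal W$ then obey a bound of the same form.

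Let $Y_n(t)$ be the largest such difference at distance greater than $nR$ from the complement of $\mathcal W$. Since $G$ is Lipschitz, $Y_n(t)\le\Delta+C\int_0^tY_{n-1}$. Iteration gives

$$Y_n(t)\le\Delta e^{Ct}+Ce^{Ct}(Ct)^n/n!\,.$$

It remains to take $n$ at least a large multiple of $t$. ∎

Next we show that staircases describe pile-ups. We keep the assumption $V\ne c_+d$, so that $k_\pm\ne0$.

**Lemma 7.** *Given staircases $\Psi_\pm$ and $\eta\in(0,1)$, there are $\rho,\rho',L>0$ such that the following holds for all small $\kappa$. Let $I$ consist of at least $L/\kappa$ consecutive vehicles, with angles $\theta_{\pm,i}=\theta_\pm^0-i\kappa k_\pm$. Suppose that for some constant $x_*$,*

$$|\kappa x_i-x_*-\Psi_+(\theta_{+,i})-\Psi_-(\theta_{-,i})|\le\rho'\tag{10}$$

*for every $i\in I$ whose two angles are at distance at least $\rho$ from the jumps of the respective staircases. Then $I$ is $\eta$-piled up.*

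*Proof.* Let $J$ be the total number of jumps per period and $k_*=\max|k_\pm|$. Put

$$\rho=\frac\eta{4J},\qquad\rho'=\frac{\eta\rho d}{4k_*},\qquad L=\frac{4\pi}{\min|k_\pm|}.$$

Split $I$ into blocks of $M=\lfloor\rho/(\kappa k_*)\rfloor$ vehicles. Fewer than $\eta|I|/2$ vehicles are left over. Each angle varies by less than $\rho$ in a block.

Discard a block if one of its angles comes within $\rho$ of a jump. All its vehicles are then within $2\rho$ of that jump. The angles are arithmetic progressions covering at least two periods, so at most $2\rho J|I|=\eta|I|/2$ vehicles are discarded.

On each remaining block both staircases are constant. By (10), the block occupies a length at most $2\rho'/\kappa$. For small $\kappa$ this is at most $\eta(M-1)d$. ∎

### 5.2. Periodic roads

**Theorem 8.** *Let Assumption 1 hold. Let $V,d>0$ and $g=-H'$, with $H$ nonconstant, real analytic and $2\pi$-periodic. For all $\delta,\eta\in(0,1)$ there are $\varepsilon_0,T,C>0$ such that the following holds whenever*

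$$0<\varepsilon\le\varepsilon_0,\qquad0<\kappa\le\varepsilon_0\varepsilon,\qquad N\ge\frac C{\varepsilon\kappa}.$$

I. *There is an initial state with all errors at most $\delta$ from which the path system is $\eta$-piled up at time $t_*=T/(\varepsilon\kappa)$.*

II. *Suppose that all initial errors are at most 1. Suppose that those of the vehicles using (2) are independent, with a common law whose support contains the ball of radius $\delta$ about zero. Then $\min_i(x_{i-1}-x_i)\le\eta d$ at time $t_*$ with probability at least $1-e^{-pN}$. Here $p>0$ may depend on the law and on all parameters except $N$.*

*In particular, for $\kappa=\varepsilon_0\varepsilon$ a length of order $\varepsilon^{-2}$ suffices.*

*Proof.* If $V=c_+d$, we construct the solution of the infinite system at a nearby speed. This changes its initial errors by less than $\delta/2$, and Lemma 6 still applies. We may thus assume $V\ne c_+d$, provided that we produce initial errors at most $\delta/2$.

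*The initial state.* Let $\phi=-n\kappa k_+$. We take the initial state of the flat-road mode

$$\zeta^0=\delta_1\operatorname{Im}e^{\nu_+(\phi)t+\imath n\vartheta_+}.$$

Its position amplitude is $\delta_1/\kappa$, so its spacing and velocity errors are $O(\delta_1)$.

Let $A_c$ and $C_c$ be the state and output matrices of the controller, and let $\tilde\xi$ be the complex amplitude of $\xi-\xi^V$. The controller equation gives $(\nu_+I-A_c)\tilde\xi=O(\delta_1)$, and (1) gives $C_c\tilde\xi=O(\delta_1)$. By observability, the matrix formed by stacking $\nu I-A_c$ and $C_c$ has a bounded left inverse for $\nu$ near zero. So $\tilde\xi=O(\delta_1)$, uniformly for small $\kappa$.

Fix $\delta_1$ so small that all errors are at most $\delta/2$ and Lemma 5 applies. Take $\rho,\rho',L$ from Lemma 7 for the resulting staircases and $\eta/2$. Fix $T=S_j\ge1$ so that the shifted profiles are within $\rho'/4$ of $\Psi_\pm$ at distance at least $\rho$ from the jumps.

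*The approximate solution.* Let $P_\pm(S,\theta_+,\theta_-)$ be the solution, with zero mean in $\theta_\mp$, of

$$\Omega_\pm\,\partial_{\theta_\mp}P_\pm=\mu_\pm g\big(\Phi_+(S,\theta_+)+\Phi_-(S,\theta_-)\big)-\partial_S\Phi_\pm(S,\theta_\pm).$$

By (8), the right side has zero mean in $\theta_\mp$. So $P_\pm$ is smooth and periodic. Put

$$f_\pm=\Phi_\pm(\varepsilon\tau,\theta_\pm)-\theta_\pm+\varepsilon P_\pm(\varepsilon\tau,\theta_+,\theta_-),\qquad\tau_1=T/\varepsilon.$$

By (6), these functions satisfy (7) with

$$\mathcal R_\pm=\varepsilon^2\partial_SP_\pm+\varepsilon\mu_\pm\big[g(\Phi_++\Phi_-)-g(\Phi_++\Phi_-+\varepsilon P_++\varepsilon P_-)\big].$$

Thus $\|\mathcal R_\pm\|\le C\varepsilon^2$ and $\|f\|_{C^4}\le C$, with $C$ independent of $\varepsilon$ and $\kappa$.

In the norm $\|\cdot\|$ we have $f_+^0+f_-^0=\delta_1\sin n\theta_++O(\varepsilon)$. Lemma 2 gives $\zeta^0=\delta_1\sin n\theta_++O(\kappa\tau)$. Lemma 4 now shows that every vehicle of the infinite system satisfies

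$$|\kappa x_i(t_*)-\Phi_+(T,\theta_+)-\Phi_-(T,\theta_-)|\le C(\varepsilon+\kappa/\varepsilon).\tag{11}$$

For small $\varepsilon_0$ the right side is at most $\rho'/4$.

*Part I.* Give the followers in the path system the initial state just constructed, with the boundary controllers at equilibrium. Apply Lemma 6 with $\Delta=0$. For small $\varepsilon_0$, (11) holds in the path system with right side $\rho'/2$, except for $O(t_*)$ vehicles at the two ends. These are fewer than $\eta N/2$ if the constant in the lower bound on $N$ is large. The remaining vehicles satisfy the hypothesis of Lemma 7, which proves Part I.

*Part II.* Divide the vehicles using (2) into disjoint windows of length $L_1=\lceil2C_0t_*+L/\kappa\rceil+2$. Consider a window which follows vehicle $i_0$. Choose $\vartheta^0$ so that vehicle $i_0$ has $\vartheta_+=0$ and $\vartheta_-=\kappa x_{i_0}(0)$.

The corresponding solution of the infinite system satisfies (11), since that estimate is uniform on the torus. Its initial errors depend only on $\vartheta_+$. They therefore form the same deterministic list in every window.

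Fix $\Delta\in(0,1)$ with $\kappa\Delta e^{C_0t_*}\le\rho'/8$. Consider the event that the random errors in a window are within $\Delta/L_1$ of this list. These events are independent and have the same positive probability. On such an event the initial positions in the window differ from the reference by at most $\Delta$. By Lemmas 6 and 7, the middle of the window is then piled up at time $t_*$. The number of windows is proportional to $N$, which gives the claim. ∎

### 5.3. Start from a perfect formation

The road can also create the initial ripple. Put

$$\alpha=\frac{k_+}d=\frac{V-c_-d}{(c_+-c_-)d}>0.$$

**Theorem 9.** *Let Assumption 1 hold and $\alpha\notin\mathbb Z\cup\{\frac12,\frac{1+\sqrt5}2\}$. There are constants $\beta$ and $g_0$ such that the road*

$$G(x)=\varepsilon\big(-\sin\kappa x+\beta\cos\alpha\kappa x+\varepsilon g_0\big)$$

*has the following property. Given $\eta\in(0,1)$, take $\varepsilon$ sufficiently small, then $\kappa$ sufficiently small, and then $N$ sufficiently large. The path system with zero initial errors is then $\eta$-piled up at some time.*

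*Proof.* Since $\alpha\ne1$, we have $V\ne c_+d$. On the torus the road is represented by

$$\Gamma(f)=-\sin(X+f)+\beta\cos(\alpha V\tau+\vartheta_++\alpha f)+\varepsilon g_0 .$$

Let $f_\pm$ solve (7) with $\mathcal R_\pm=0$ and zero initial values. Integration along characteristics gives a global smooth solution. We study it on the line $\vartheta=-yk$, $y\in\mathbb R$, which contains the vehicles. On this line,

$$\Gamma(f)=g_1(X+f)+\varepsilon g_0,\qquad g_1(x)=-\sin x+\beta\cos\alpha x .$$

Put

$$\sigma=\tfrac12\sqrt{\mu_+\mu_-},\qquad A=\varepsilon e^{\sigma\varepsilon\tau},\qquad g_0=\frac{1+\beta^2}2\sum_\pm\frac{\mu_\pm}{\Omega_\pm}.$$

Fix $\beta\ne0$ with the sign of $\Omega_+$ and with $4\alpha|\beta|/a\le\sigma/10$. In Steps 1–4 the constants are independent of $\varepsilon$.

*Step 1: the first-order response.* Let $Q(x)=\cos x+(\beta/\alpha)\sin\alpha x$, so that $Q'=g_1$. The functions

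$$\frac{\varepsilon\mu_\pm}{\Omega_\pm}\big[Q(X)-Q(X-\Omega_\pm\tau)\big]$$

vanish at $\tau=0$. Since $\alpha(X-\Omega_+\tau)=\theta_+$, the first of them contains the resonant term $-2\lambda_0\sin\theta_+$, where

$$\lambda_0=\frac{\varepsilon\mu_+\beta}{2\alpha\Omega_+}>0.$$

Remove this one term and call the resulting functions $r_\pm$. They are $O(\varepsilon)$ and satisfy $D_\pm r_\pm=\varepsilon\mu_\pm g_1(X)$.

*Step 2: growth of the resonant term.* Let $\mathcal M_\lambda$ be the time-$\lambda$ flow of $\theta'=-2\sin\theta$. Explicitly,

$$e^{\imath\mathcal M_\lambda(\theta)}=\frac{e^{\imath\theta}+\tanh\lambda}{1+e^{\imath\theta}\tanh\lambda},\qquad\langle e^{\imath\mathcal M_\lambda}\rangle=\tanh\lambda .$$

Hence $\Phi_\pm=\mathcal M_{\lambda_\pm(S)}$ solves (8) for $g=-\sin$ if

$$\lambda_\pm'=\tfrac12\mu_\pm\tanh\lambda_\mp .$$

We take $\lambda_+(0)=\lambda_0$ and $\lambda_-(0)=0$. Since $\tanh\lambda\le\lambda$, we have $0\le\lambda_\pm\le CA$. Therefore $\Phi_\pm-\theta$ and its first two $S$-derivatives are $O(A)$. Variation of constants gives

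$$\lambda_+=\lambda_0\cosh\sigma S+O(A^3),\qquad\lambda_-=\lambda_0\sqrt{\mu_-/\mu_+}\,\sinh\sigma S+O(A^3).$$

When $A$ reaches a small fixed value, both $\lambda_\pm$ thus exceed a positive constant independent of $\varepsilon$. From then on they increase at a rate bounded below. So both exceed any prescribed level at a time $\tau_1$ with $A(\tau_1)\le C$.

As $\lambda\to\infty$, $\mathcal M_\lambda$ tends to a staircase with jumps at the odd multiples of $\pi$. Take $\rho,\rho'$ from Lemma 7 for two copies of this staircase and $\eta/2$. Choose the level so that at time $\tau_1$ both profiles are within $\rho'/4$ of the staircase at distance at least $\rho$ from its jumps.

*Step 3: the residual.* Put $F_\pm=\Phi_\pm(\varepsilon\tau,\theta_\pm)-\theta_\pm+r_\pm$. Then $F_\pm=O(\varepsilon^2)$ at $\tau=0$. With $w=\Phi_++\Phi_--X=O(A)$, Taylor's formula gives

$$\varepsilon\mu_\pm\Gamma(F_++F_-)-D_\pm F_\pm=\varepsilon\mu_\pm(Z_1^\pm+Z_2+Z_3)+O(\varepsilon^2A),$$

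where

$$\begin{aligned}Z_1^\pm&=\sin X-\sin(\Phi_++\Phi_-)-\mu_\pm^{-1}\partial_S\Phi_\pm,\\ Z_2&=\beta\operatorname{Re}\big[e^{\imath\alpha(\theta_++\theta_-)}(e^{\imath\alpha w}-1)\big],\\ Z_3&=g_1'(X)(r_++r_-)+\varepsilon g_0 .\end{aligned}$$

We claim that each of these terms equals $D_\pm P+O(\varepsilon A)$ for some $P=O(A)$. On functions of $(S,\theta_+,\theta_-)$ we have $D_\pm=\Omega_\pm\partial_{\theta_\mp}+\varepsilon\partial_S$.

The term $Z_1^\pm$ is periodic with zero mean in $\theta_\mp$. Its periodic primitive, divided by $\Omega_\pm$, proves the claim.

The bracket $B$ in $Z_2$, as a function of either angle, satisfies $B(\theta+2\pi)=e^{2\pi\imath\alpha}B(\theta)$. Since $\alpha\notin\mathbb Z$, it has the primitive

$$(e^{2\pi\imath\alpha}-1)^{-1}\int_\theta^{\theta+2\pi}B .$$

This primitive and its $S$-derivative are $O(A)$, as required.

The term $Z_3$ is a finite sum of exponentials with coefficients $O(\varepsilon)$. The choice of $g_0$ cancels the constant term coming from $g_1'(X)Q(X)$. Let $\Omega=(c_+-c_-)d$, so that $\Omega_-=\alpha\Omega$ and $\Omega_+=(\alpha-1)\Omega$. With $l,l'\in\{\pm1,\pm\alpha\}$, the remaining phases are as follows.

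| phase | $\Omega^{-1}D_+$ of the phase | $\Omega^{-1}D_-$ of the phase |
|---|---|---|
| $(l+l')X$, with $l+l'\ne0$ | $(l+l')(\alpha-1)$ | $(l+l')\alpha$ |
| $lX\pm(X-\Omega_+\tau)$ | $l(\alpha-1)$ | $l\alpha\pm1$ |
| $lX+l'(X-\Omega_-\tau)$ | $l(\alpha-1)-l'$ | $l\alpha$ |

An entry can vanish only for $\alpha\in\{\frac12,1,2,\frac{1+\sqrt5}2\}$. Dividing each exponential by $\imath$ times the derivative of its phase proves the claim.

Add $\varepsilon\mu_\pm$ times these primitives to $F_\pm$. We obtain functions $\tilde F_\pm=F_\pm+O(\varepsilon A)$ with initial values $O(\varepsilon^2)$. They satisfy (7) on the line with residual $O(\varepsilon^2A)$.

*Step 4: the error.* The error starts at size $\varepsilon^2$, while the resonant term starts at size $\varepsilon$ and grows at rate $\sigma$. We must therefore show that the error grows at a rate below $2\sigma$.

The differences $W_\pm=f_\pm-\tilde F_\pm$ satisfy

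$$D_\pm W_\pm=\varepsilon\mu_\pm(-\cos X+\omega)(W_++W_-)+O(\varepsilon^2A),$$

where $|\omega|\le\alpha|\beta|+CA+|W_++W_-|$. We remove the diagonal cosine term by setting

$$Y_\pm=\mu_\pm^{-1/2}\exp\Big(\frac{\varepsilon\mu_\pm}{\Omega_\pm}\sin X\Big)W_\pm .$$

Let $Y(\tau)$ be the supremum of $|Y_\pm|$ over both signs, all $y$ and all times up to $\tau$. Since $\mu_\pm\le1/a$, for small $\varepsilon$ we get

$$|D_\pm Y_\pm|\le\varepsilon\big(2\sigma|\cos X|+4\alpha|\beta|/a+CA+CY\big)Y+C\varepsilon^2A .$$

Along a characteristic, $X$ moves at the nonzero speed $\Omega_\pm$. So $|\cos X|-2/\pi$ has a bounded primitive there. Since $Y$ is nondecreasing, the second mean value theorem gives

$$\Big|\int_0^\tau\big(|\cos X|-2/\pi\big)Y\,d\tau'\Big|\le CY(\tau).$$

As long as the term $CY$ in the bracket is at most $\sigma/10$, integration yields

$$(1-C\varepsilon)Y(\tau)\le C\varepsilon A(\tau)+\varepsilon\int_0^\tau\Big[\Big(\frac4\pi+\frac15\Big)\sigma+CA\Big]Y\,d\tau' .$$

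We have $4/\pi+1/5<3/2$ and $\varepsilon\int_0^{\tau_1}A\le C$. Gronwall's inequality gives

$$Y(\tau)\le C\varepsilon^2e^{3\sigma\varepsilon\tau/2}\le C\varepsilon^{1/2}.$$

For small $\varepsilon$ this justifies the smallness condition on all of $[0,\tau_1]$. Thus $X+f=\Phi_++\Phi_-+O(\varepsilon^{1/2})$ at time $\tau_1$.

*Step 5: return to the platoon.* Fix $\varepsilon$ so that the last error is below $\rho'/8$. Apply Lemma 4 to $f_\pm$, with $\zeta^0=f_\pm^0=0$. It gives $\sup_\tau\|\zeta-f\|\to0$ as $\kappa\to0$. For small $\kappa$, Lemma 6 transfers (10) to all but $O(\tau_1/\kappa)$ vehicles of the path system. For large $N$, Lemma 7 completes the proof. ∎

## 6. Scaling of the collision-free length

### 6.1. Constant spacing

We now show that the length $\varepsilon^{-2}$ in Theorem 8 is sharp. Fix $c_1>c_2>0$, put $e_{N+1}=0$, and use

$$u_i=\dot r_i+ar_i,\qquad r_i=c_1e_i-c_2e_{i+1}+\xi_i,\qquad\dot\xi_i=c_1c_2(e_i-e_{i+1}).\tag{12}$$

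This is a nearest-neighbor PID controller of the form (2). It satisfies Assumption 1, because

$$\chi=(s+a)\big(s+c_1(1-e^{-\imath\phi})\big)\big(s+c_2(1-e^{\imath\phi})\big).$$

**Theorem 10.** *Use the controller (12), and replace $G(x_i)$ by arbitrary measurable disturbances bounded by $\varepsilon$. If the initial errors are at most $\delta$, then*

$$\sup_{i,t}|e_i(t)|\le C\big(\delta+\varepsilon\sqrt N\big),$$

*where $C$ depends only on $a$, $c_1$ and $c_2$.*

*Proof.* Let $w_i=v_i-r_i$. Then $\dot w_i+aw_i$ equals the disturbance. So $w_i=w_i(0)e^{-at}+\tilde w_i$, with $w_i(0)=O(\delta)$, $\tilde w_i(0)=0$ and $|\tilde w_i|\le\varepsilon/a$.

Define the waves

$$F_i=v_i-V+c_2e_{i+1},\qquad B_i=v_i-V-c_1e_i,$$

with $F_0=c_2e_1$ and $B_{N+1}=F_N$. For $1\le i\le N$, differentiation gives

$$\dot F_i=c_1(F_{i-1}-F_i)+\dot w_i,\qquad\dot B_i=c_2(B_{i+1}-B_i)+\dot w_i,$$

$$\dot e_i+(c_1+c_2)e_i=F_{i-1}-B_i,\qquad\dot e_1+c_1e_1=-B_1.\tag{13}$$

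Without the terms $\dot w_i$, both cascades obey the maximum principle. The initial values and the terms $w_i(0)e^{-at}$ therefore contribute $O(\delta)$.

The response at distance $j$ to $\dot{\tilde w}_i$ is its convolution with $e^{-ct}(ct)^j/j!$, where $c=c_1$ or $c=c_2$. This kernel is unimodal, with maximum at most $(j+1)^{-1/2}$. After integration by parts, the total contribution is at most

$$\frac{2\varepsilon}a\sum_{j<N}(j+1)^{-1/2}\le\frac{4\varepsilon\sqrt N}a .$$

Let $\Delta=\delta+\varepsilon\sqrt N$, and let $|\cdot|_\infty$ be the supremum over the indices and over a finite time interval. Using the last equation in (13), we obtain

$$|F|_\infty\le|F_0|_\infty+C\Delta,\qquad|B|_\infty\le|F|_\infty+C\Delta,\qquad|F_0|_\infty\le\frac{c_2}{c_1}|B|_\infty+C\Delta .$$

Since $c_2<c_1$, both waves are $O(\Delta)$. By (13), so are the spacing errors. ∎

Fix a vehicle length in $(0,d)$, a profile $H$ and a sufficiently small $\delta$. By Theorem 10, the controller (12) is collision-free for $N\le c\,\varepsilon^{-2}$ with some $c>0$, at every wavelength. By Theorem 8, every controller satisfying Assumption 1 admits a collision for $N\ge C\varepsilon^{-2}$, at a suitable wavelength. For (12), a single periodic road thus limits the length to the same order as the worst disturbances chosen separately for each vehicle.

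### 6.2. Time headway

Finally we give up constant spacing and remove the integrator. For $0<c<a$, let

$$u_i=c(v_{i-1}-v_i)+ac\,(x_{i-1}-x_i-d_0).\tag{14}$$

The steady distance at speed $V$ is $d_0+V/c$. The deviation from this policy is $w_i=v_i-c(x_{i-1}-x_i-d_0)$. Put $\lambda=(a-c)/2$.

**Theorem 11.** *Use the controller (14) on any $C^1$ road with $|G|\le a\bar w$ and $G'\ge-\lambda^2$. Let the leader have any continuous speed $v_0(t)\ge0$. If $|w_i(0)|\le\bar w$ and $v_i(0)\ge2a\bar w/\lambda$ for all followers, then for all $N$, $i$ and $t\ge0$,*

$$v_i(t)\ge0,\qquad x_{i-1}(t)-x_i(t)\ge d_0-\bar w/c .$$

*Proof.* We have $\dot w_i=-aw_i+G(x_i)$, so $|w_i|\le\bar w$ at all times. The variable $m_i=\dot w_i+\lambda v_i$ is initially nonnegative, and

$$\begin{aligned}\dot v_i&=cv_{i-1}-(c+\lambda)v_i+m_i,\\ \dot m_i&=\lambda c\,v_{i-1}+\big(\lambda^2+G'(x_i)\big)v_i-(a-\lambda)m_i .\end{aligned}$$

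Along a trajectory, this is a linear system with nonnegative off-diagonal coefficients and a nonnegative input. Hence $v_i\ge0$. The bound on the distance follows from $x_{i-1}-x_i=d_0+(v_i-w_i)/c$. ∎

## 7. Conclusion

We studied constant-spacing platoons with friction and integral control on a road whose slope varies with position. The two waves which carry the transient on a flat road are coupled by the hills. Their averaged dynamics lower the mean elevation of the vehicles until almost all of them sit in clusters. Under Assumption 1, no tuning and no fixed local linear boundary controller prevents this. The best collision-free length in this class is of order $\varepsilon^{-2}$, while a time-headway controller is collision-free at every length.

Two cases remain open. Controllers of longer range can have both signal velocities of the same sign. Then $b_0<0$, and the averaged system is no longer a gradient flow. Nonlinear friction or control makes the signal velocities depend on amplitude, which may limit the resonance.
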